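\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\CM}{\operatorname{Merge}}

\title{A short proof of the optimality of HierRank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hierarchical multi-label classification (HMC), a ranking of the candidate
decisions must place every class ahead of its descendants. Ye, Ho, Jiang, Lee
and Huang showed that their algorithm HierRank maximizes, among such rankings,
an estimate of the expected area under the hit curve. In this article, we give
a short and self-contained proof of their theorem. The area is a sum of one
term per event, the height of the curve at that event. Moving an
ancestor-closed set of largest total value to the front of a ranking lowers
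none of these terms. Two applications of this observation show that the
merging step of HierRank preserves optimality. The proof covers every forest,
all real values, and every way of breaking ties.
\end{abstract}

\section{Introduction}\label{sec:intro}

Hierarchical multi-label classification (HMC) assigns objects to classes under
the rule that membership in a class implies membership in its ancestors. One
way to reach such decisions is to rank all pairs of an object and a class,
called events, and accept those above a cutoff. Ye et al.\ \cite{ye} attach to
each event an estimated multidimensional local precision rate,
$\widehat{mLPR}$, and judge a ranking by the resulting estimate
$\widehat{CATCH}$ of the area under its hit curve. Their main theorem
\cite[Theorem 4.2]{ye} says that, when the classes form a forest, the
algorithm HierRank maximizes $\widehat{CATCH}$ among the rankings that respect
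the hierarchy.

The theorem goes back to Ho et al.\ \cite[Theorem 1]{ho}. They start from an
arbitrary ranking of the whole forest and rearrange it to agree with the merge
of two sibling chains. This requires treating the interleaved events as a third
chain, and a separate lemma on the optimal interleaving of chains. (The proof
for \cite{ye} is in a separate supplement, which we have not consulted.)

An older line of work concerns the same optimization problem in the language of
scheduling, where it asks for the least weighted sum of completion times of
unit jobs. Horn \cite{horn} and Adolphson and Hu \cite{ah} solved it for
trees. The usual argument glues a job of largest weight-to-length ratio to its
parent and repeats. That argument is short, but it passes to jobs of unequal
lengths and analyzes a different procedure. To reach HierRank one must also
prove that the two procedures agree, ties included (compare
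\cite[Theorem 2]{ho}). For Lawler's series-parallel algorithm \cite{lawler},
Goemans and Williamson \cite{gw} gave a proof that constructs a dual solution
to a linear program, and Paes Leme and Shmoys \cite{pls} gave a simpler proof
of that kind.

The closest earlier work is Sidney's decomposition theory \cite{sidney}; see
also \cite{cs} and \cite[Theorem 4.18]{ls}. Sidney showed that an
ancestor-closed set of largest average value can be scheduled first and,
conversely, that every optimal schedule arises from such choices. Fokkink,
Lidbetter and V\'egh \cite[Theorem 1]{flv} prove both directions in a more
general submodular setting. They cut a schedule into alternating runs inside
and outside the set, estimate the change in cost on each run, and cancel two
double sums.

In this article, we follow Sidney's strategy, and our two propositions are in
substance his. The simplification lies in their proofs: (i) With the objective
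written as a sum of prefix totals \emph{indexed by events}, the exchange of
runs becomes a termwise inequality, which follows from
$V(P\cap U)+V(P\cup U)=V(P)+V(U)$. Its equality case supplies the converse
direction. (ii) These two facts apply to HierRank directly, one subtree at a
time. We need no gluing, no dual solution, and no record of how blocks evolve
between merges. The ingredients are themselves familiar. Comparing a prefix with
its intersection and union with an extremal set is the uncrossing argument
behind the commitment lemma for pathwidth \cite{tamaki,kitsunai}, and
subtracting a constant to turn averages into totals is standard in computing
Sidney decompositions \cite{lawler,mqw}. No cited result is used in the proof.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:closed} proves
the termwise inequality, and Section~\ref{sec:algo} deduces the theorem.
Section~\ref{sec:discussion} comments on the scope of the argument.

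\section{Notation and Model}\label{sec:notation}

The $n$ events are the nodes of a rooted forest, and event $i$ has a real
value $V_i$. In \cite{ye}, the forest contains one copy of the class hierarchy
for each object, and $V_i=\widehat{mLPR}_i$. Except in the description of the
algorithm's intermediate steps, ancestry refers to this original forest.

A \textbf{ranking} of a set $E$ of events is a list $\sigma=(i_1,\dots,i_m)$
of its elements. It is \textbf{consistent} if no event in it precedes one of
its own ancestors. It is \textbf{optimal} if it is consistent and maximizes
\begin{equation}\label{eq:area}
  A(\sigma)=\sum_{r=1}^m (m-r+1)\,V_{i_r}
\end{equation}
among the consistent rankings of $E$. When $E$ contains all the events and
$V_i=\widehat{mLPR}_i$, the function $A$ is $\widehat{CATCH}$.

We write $V(U)=\sum_{i\in U}V_i$ for the \textbf{total} of a set or list $U$,
and $\oplus$ for concatenation. A set $U\subseteq E$ is \textbf{closed} in $E$
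if it contains every ancestor in $E$ of each of its members. Unions and
intersections of closed sets are closed. So is every prefix of a consistent
ranking of $E$, including the empty prefix.

\section{A Rearrangement Based on Closed Sets}\label{sec:closed}

\subsection{The Objective Function as a Sum over Events}

Let $P_i$ be the prefix of $\sigma$ that ends with event $i$. The event of
rank $r$ lies in $m-r+1$ of these prefixes, so
\begin{equation}\label{eq:prefix}
  A(\sigma)=\sum_{i\in E}V(P_i).
\end{equation}
We will use two elementary properties of $A$.
\begin{itemize}
\item[(i)] \textbf{Shifting.} Subtracting a constant $t$ from all values lowers
$A$ by $t\,m(m+1)/2$ for every ranking of $E$. The optimal rankings therefore
stay the same.
\item[(ii)] \textbf{Splitting.} If $\alpha\oplus\beta$ is optimal, then
$\alpha$ and $\beta$ are optimal, and replacing them by any optimal rankings
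of the same two sets gives an optimal ranking. Indeed,
\begin{equation}\label{eq:split}
  A(\alpha\oplus\beta)=A(\alpha)+|\beta|\,V(\alpha)+A(\beta),
\end{equation}
and reordering either part consistently preserves both the middle term and the
consistency of the whole list.
\end{itemize}

\subsection{Closed Sets of Largest Total and their Properties}

\begin{proposition}\label{prop:front}
Let $\sigma$ be an optimal ranking of $E$, and let $U$ have the largest total
among the closed subsets of $E$. Then
\begin{itemize}
\item[\textup{(a)}] some optimal ranking of $E$ begins with the events of $U$;
\item[\textup{(b)}] some prefix of $\sigma$ has total $V(U)$.
\end{itemize}
\end{proposition}

\begin{proof}
Form $\sigma'$ from $\sigma$ by moving $U$ to the front, keeping the order
within $U$ and within $E\setminus U$. Since $U$ is closed, $\sigma'$ is
consistent. Its prefix ending with $i$ is
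\[
  P_i'=\begin{cases}P_i\cap U,& i\in U,\\ P_i\cup U,& i\notin U.\end{cases}
\]
In the identity
\[
  V(P_i\cap U)+V(P_i\cup U)=V(P_i)+V(U),
\]
each term on the left is the total of a closed set, hence at most $V(U)$. Each
is therefore at least $V(P_i)$, and so
\begin{equation}\label{eq:termwise}
  V(P_i')\ge V(P_i)\qquad\text{for every } i\in E.
\end{equation}
By \eqref{eq:prefix} and the optimality of $\sigma$, the ranking $\sigma'$ is
optimal and every inequality in \eqref{eq:termwise} is an equality. The first
conclusion is (a). For (b), take $i$ to be the last event of $U$ in $\sigma$;
then $V(P_i)=V(P_i')=V(U)$. If $U$ is empty, take the empty prefix.
\end{proof}

\subsection{A Toy Example}

The example of \cite{ye} shows why the terms should be matched by event. It
has two chains, $\mathrm G\to\mathrm H$ with values $0.8,\,0.1$ and
$\mathrm I\to\mathrm J$ with values $0.3,\,0.9$. After $0.8$ is subtracted
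from all values, $U=\{\mathrm G\}$ is a closed set of largest total. Inequality
\eqref{eq:termwise} uses only the consistency of $\sigma$, so we may
illustrate it with $\sigma=(\mathrm I,\mathrm J,\mathrm G,\mathrm H)$ and
$\sigma'=(\mathrm G,\mathrm I,\mathrm J,\mathrm H)$:
\[
\begin{array}{l|rrrr}
\text{event } i & \mathrm G & \mathrm H & \mathrm I & \mathrm J\\ \hline
V(P_i)  & -0.4 & -1.1 & -0.5 & -0.4\\
V(P_i') &  0   & -1.1 & -0.5 & -0.4
\end{array}
\]
No entry decreases. Matching by rank would fail, since the total of the top
two events falls from $-0.4$ to $-0.5$.

\section{Optimality of the Ranking Algorithm}\label{sec:algo}

\subsection{The Chain-Merge Algorithm}

\textbf{Chain-Merge} \cite[Algorithm 1]{ye} takes disjoint lists
$\sigma_1,\dots,\sigma_p$ and repeats the following two steps until all of
them are empty.
\begin{enumerate}
\item Among the nonempty prefixes of the current lists, choose a prefix
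$\alpha$ with the largest average $V(\alpha)/|\alpha|$.
\item Delete $\alpha$ from its list and append it to the output.
\end{enumerate}
We write $\CM(\sigma_1,\dots,\sigma_p)$ for any possible output, with ties
broken arbitrarily. Merging one list returns that list, and merging no lists
returns the empty list.

\begin{proposition}\label{prop:merge}
Let $E$ be the disjoint union of $E_1,\dots,E_p$, where no event in one part is
an ancestor of an event in another. If $\sigma_j$ is an optimal ranking of
$E_j$ for each $j$, then $\CM(\sigma_1,\dots,\sigma_p)$ is an optimal ranking
of $E$.
\end{proposition}

\begin{proof}
We use induction on $|E|$, the empty case being trivial. Say the first prefix
chosen is $\alpha$, with $\sigma_1=\alpha\oplus\beta$. The output is
$\alpha\oplus\tau$, where $\tau=\CM(\beta,\sigma_2,\dots,\sigma_p)$. By
splitting, $\alpha$ and $\beta$ are optimal, and so $\tau$ is optimal by
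induction. By splitting again, it suffices to show that some optimal ranking
of $E$ begins with the events of $\alpha$.

Shift the values so that $\alpha$ has average $0$. All averages move by the
same amount, so every prefix of every $\sigma_j$ now has total at most $0$. By
Proposition~\ref{prop:front}(b), every closed subset of $E_j$ has total at most
$0$. The same holds for a closed subset of $E$, because it meets each $E_j$ in
a closed subset of $E_j$. The events of $\alpha$ form a closed subset of $E$
with total $0$, which is therefore the largest possible.
Proposition~\ref{prop:front}(a) gives the required ranking.
\end{proof}

\subsection{The HierRank Algorithm}

\textbf{HierRank} \cite[Algorithm 2]{ye} repeatedly picks a node that has at
least two children and has no such node below it. It replaces the chains headed
by those children with their merge. When no branching node is left, it merges
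the remaining chains.

A step at $v$ rearranges only the nodes below $v$, and it must wait until all
branching below $v$ has been removed. Thus every run evaluates, from the leaves
upward, the recursion
\begin{equation}\label{eq:rec}
  R(v)=(v)\oplus\CM\bigl(R(c_1),\dots,R(c_p)\bigr),
\end{equation}
where $c_1,\dots,c_p$ are the original children of $v$; nothing needs to be
done at $v$ when $p\le1$. The output is $\CM(R(r_1),\dots,R(r_q))$, where
$r_1,\dots,r_q$ are the roots.

\begin{theorem}[{\cite[Theorem 4.2]{ye}}]\label{thm:main}
For every finite rooted forest and all real values $V_i$, every output of
HierRank is an optimal ranking of the events. In particular, for
$V_i=\widehat{mLPR}_i$, it respects the hierarchy and maximizes
$\widehat{CATCH}$ among all rankings that do so.
\end{theorem}

\begin{proof}
We show, from the leaves upward, that $R(v)$ is an optimal ranking of the
subtree rooted at $v$. By induction and Proposition~\ref{prop:merge}, the merge
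in \eqref{eq:rec} is an optimal ranking of the nodes below $v$. Every consistent
ranking of the subtree begins with $v$, so $R(v)$ is optimal by
\eqref{eq:split}. Applying Proposition~\ref{prop:merge} to
$R(r_1),\dots,R(r_q)$ completes the proof.
\end{proof}

Two remarks are in order. First, the version of the algorithm in \cite{ho}
merges sibling chains two at a time. Proposition~\ref{prop:merge} applies to
each of these merges, so that version is covered too. Second, shifting and
Proposition~\ref{prop:front}(b) give a guarantee for cutoffs. For every cost
$t$ per accepted event, some prefix of the HierRank output maximizes
$\sum_{i\in U}(V_i-t)$ over all sets $U$ of accepted events that respect the
hierarchy.

\section{Discussion}\label{sec:discussion}

We have derived the optimality of HierRank from the single inequality
\eqref{eq:termwise}. Its equality case shows that Chain-Merge loses nothing by
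searching only the prefixes of its inputs. The inequality itself shows that the
prefix it finds can go first. The argument is deterministic and does not
concern the accuracy of the estimated mLPRs, which is the subject of the
separate result \cite[Theorem 4.1]{ye}.

Propositions~\ref{prop:front} and~\ref{prop:merge} hold, with the same proofs,
when the hierarchy is a directed acyclic graph. The forest structure enters
only through the recursion \eqref{eq:rec}. For a general class hierarchy, it is
therefore enough to rank the events of each object optimally, by any method.
Chain-Merge then combines these lists into an optimal ranking for all the
objects.

\end{document}
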